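# A Short Proof of the Poisson Limit for $L_1$-constrained Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with logarithmic utility plugs independent, identically distributed normal drift estimates into the optimal $L_1$-constrained strategy for $d$ uncorrelated stocks of equal volatility. Gandy and Veraart showed that, if the $L_1$-bound shrinks at the scale of the gaps between the most extreme estimates, the number of stocks held converges in law to one plus a Poisson variable. We prove this theorem by one affine change of variables and Fatou's lemma, without order statistics or any theorem of extreme value theory. In their model with constant positive correlation and a bound of order $(\log d)^{-1/2}$, the same calculation replaces their tail estimate by the exact limit law.

KEY WORDS: optimal investment, estimation effects, lasso, sparse portfolios, Poisson limit

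## 1 Introduction

Consider an investor in the market of Merton (1971) who has to estimate the drifts of a large number of stocks. A bound on the $L_1$-norm of the portfolio weights limits the damage done by estimation errors. It also sets most of the weights to zero.

How many stocks remain in the portfolio? Gandy and Veraart (2013, Theorem 5.4) answer this question for uncorrelated stocks with equal volatility and i.i.d. normal estimators. Under a suitable scaling of the bound, the number is asymptotically one plus a Poisson variable. Their paper contains several theorems. We take this one as its main theorem, since most of its technical appendix leads up to it.

This note makes two contributions. First, it gives a short, self-contained proof of that theorem, with the original assumptions and norming constants. Second, it shows that a Poisson limit also holds in the equicorrelated setting of their Theorem 5.5, for which they give an upper bound on the tail probabilities.

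The original proof solves the optimisation problem and expresses the number of stocks held through spacings of order statistics. It then places the folded normal distribution in the Gumbel domain of attraction and quotes the joint limit law of extreme spacings (Weissman, 1978; Embrechts et al., 1997). We instead write down an event on which the optimal portfolio visibly consists of $k$ given stocks. Its probability is a single integral, and Fatou's lemma gives the Poisson probability as an asymptotic lower bound for holding $k$ stocks. These lower bounds sum to one, so they are the limits.

The tools have been used before. The optimality condition and the soft-thresholding formula are standard for the lasso (Tibshirani, 1996; Osborne et al., 2000). The closest calculation is in Xu and Duan (2022). They parametrise the projection onto an $L_1$-ball by a threshold and the excesses over it, and obtain a truncated Poisson law for the number of nonzero coordinates when the entries are i.i.d. double exponential. Our change of variables is a version of theirs. The study of extremes through densities is developed in de Haan and Resnick (1982) and Sweeting (1985), and passing from lower bounds to limits by conservation of mass is the idea behind the lemma of Scheffé (1947). What we add is that these ideas combine to prove the Gaussian theorem directly, with or without constant positive correlation.

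Section 2 describes the model and Section 3 states the results. Section 4 compares the proofs and Section 5 concludes. The complete proof of the main theorem consists of Lemma 3.1 and Appendices A and B. The other results are proved in Appendices C and D.

## 2 Model Definition

The market has a bond with interest rate $r$ and $d$ stocks following geometric Brownian motions with drift vector $\mu$ and covariance matrix

$$\Sigma=\eta^2\big[(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\big],\qquad \eta>0,\quad 0\le\rho<1 .$$

Here $\mathbf 1=(1,\dots,1)^\top$. Suppose constant proportions $\pi\in\mathbb R^d$ of wealth are held in the stocks. Then the expected logarithmic utility of terminal wealth is an increasing affine function of $U(\pi)$ below, with $y=\mu-r\mathbf 1$. For a bound $c>0$ the investor solves

$$U(\pi)=\pi^\top y-\tfrac12\pi^\top\Sigma\pi\to\max,\qquad \|\pi\|_1\le c. \tag{2.1}$$

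As $\Sigma$ is positive definite, there is a unique solution $\pi^*$. The *plug-in strategy* is the solution for $y=\hat\mu-r\mathbf 1$, where $\hat\mu$ is an estimator of $\mu$. The number of stocks held is

$$N_d=\#\{i:\pi_i^*\ne0\}.$$

We write $x_+=\max(x,0)$, and $\phi$ for the standard normal density.

## 3 $L_1$-restricted Strategy

### 3.1 The Strategy with Known Drift

The following sufficient condition is all that the limit theorems require from optimisation.

**Lemma 3.1.** *Suppose $\|\pi\|_1=c$ and let $v=y-\Sigma\pi$. If there is a $\theta\ge0$ such that $|v_i|\le\theta$ and $v_i\pi_i=\theta|\pi_i|$ for all $i$, then $\pi=\pi^*$.*

*Proof.* If $\|q\|_1\le c$, then $v^\top q\le\theta c=v^\top\pi$. Hence
$$U(q)-U(\pi)=v^\top(q-\pi)-\tfrac12(q-\pi)^\top\Sigma(q-\pi)\le0.\qquad\square$$

The same standard argument recovers the explicit solution in Theorem 5.2 of Gandy and Veraart (2013). We record it for completeness and do not use it later.

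**Proposition 3.2.** *Let $\gamma=\eta^2(1-\rho)$ and $\pi^\dagger=\gamma^{-1}\big(y-\frac{\rho}{1-\rho+\rho d}\mathbf 1\mathbf 1^\top y\big)$. If $\|\pi^\dagger\|_1\le c$, then $\pi^*=\pi^\dagger$. Otherwise there is exactly one pair $a^+\ge a^-$ for which the vector*

$$\pi_i=\gamma^{-1}\big[(y_i-a^+)_+-(a^--y_i)_+\big],\qquad i=1,\dots,d, \tag{3.1}$$

*satisfies $a^++a^-=2\eta^2\rho\,\mathbf 1^\top\pi$ and $\|\pi\|_1=c$. This vector is $\pi^*$.*

### 3.2 The Strategy with Estimated Drift

We begin with uncorrelated stocks and identically distributed normal estimators. Let $Z=|\hat\mu_1-r|$. For $d\ge2$ define $b_d$ and $c_d$ by

$$\mathbb P(Z>b_d)=\frac1d,\qquad c_d=\frac{\int_{b_d}^\infty\mathbb P(Z>z)\,dz}{\mathbb P(Z>b_d)}=d\,\mathbb E(Z-b_d)_+ . \tag{3.2}$$

These are the norming constants of Gandy and Veraart (2013), whose formula (E.1) evaluates the integral.

**Theorem 3.3** (Gandy and Veraart, 2013, Theorem 5.4)**.** *Let $\Sigma=\eta^2I$, and let $\hat\mu_1,\dots,\hat\mu_d$ be independent with a common nondegenerate normal distribution that does not depend on $d$. Let $c=\alpha c_d$ with $\alpha>0$. Then the plug-in strategy satisfies*

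$$N_d\xrightarrow{\ \mathcal L\ }K+1\qquad(d\to\infty),$$

*where $K$ is Poisson distributed with mean $\alpha\eta^2$.*

With correlation, the estimators share a common error. It makes one tail of the estimates dominate the other, so that all positions have the same sign. The term $\eta^2\rho\mathbf 1\mathbf 1^\top\pi$ then acts only as a shift of $y$, and the proof of Theorem 3.3 applies again.

**Theorem 3.4.** *Let $0<\rho<1$ and $\hat\mu\sim N(\xi\mathbf 1,\Sigma/t_{est})$, where $\xi\in\mathbb R$ and $t_{est}>0$ are fixed. Let $c=\alpha(2\log d)^{-1/2}$ with $\alpha>0$. Then the plug-in strategy satisfies*

$$N_d\xrightarrow{\ \mathcal L\ }K+1\qquad(d\to\infty),$$

*where $K$ is Poisson distributed with mean $\alpha\eta\sqrt{(1-\rho)t_{est}}$. With probability tending to one, all nonzero weights have the same sign.*

**Remark 3.5.** For even $k\ge2$, Theorem 3.4 gives

$$\lim_{d\to\infty}\mathbb P(N_d>k)=\mathbb P(K\ge k)\le\mathbb P(K\ge k/2+1).$$

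This improves the bound $2\,\mathbb P(K\ge k/2+1)$ in Theorem 5.5 of Gandy and Veraart (2013). Their bound has to be read for $k\ge2$: at $k=0$ the limit equals one, while the bound is below one for small $\alpha$.

## 4 Discussion

The original proof of Theorem 3.3, the only earlier one we know, has three stages. Each is shortened or removed here.

- *Optimisation.* The original solves Kuhn–Tucker conditions in $2d$ variables and then sorts the solution. We check one candidate using Lemma 3.1. We never have to show that our candidates cover all outcomes.
- *The normal tail.* The original verifies a von Mises condition and quotes general theorems to obtain the domain of attraction and the norming constants. We apply dominated convergence to an explicit ratio of densities.
- *The Poisson law.* The original quotes the joint limit theorem for extreme spacings (Embrechts et al., 1997, Corollary 4.2.11) and converts gamma probabilities into Poisson probabilities. We use the volume of a simplex and the integral $\int_0^\infty u^{k-1}e^{-u}\,du=(k-1)!$.

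One could also streamline the original route using the representation of exponential order statistics due to Rényi (1953), which Boucheron and Thomas (2012) apply to absolute values of Gaussian samples. That route still needs the sorted solution, the joint law of exponential spacings, and control of the hazard rate at random points. The proof below needs none of these, and it takes limits only of deterministic functions and sequences.

Working with lower bounds also explains why correlation costs so little. Portfolios that mix long and short positions require the two coupled thresholds of Proposition 3.2. We can ignore them, because portfolios of one sign already account for total probability one in the limit.

## 5 Conclusions

For uncorrelated stocks of equal volatility with i.i.d. normal drift estimates and the bound $c=\alpha c_d$, the Poisson limit follows from a sufficient optimality condition, an elementary tail calculation and one integral. The same integral gives the exact limit in the equicorrelated normal model with $c=\alpha(2\log d)^{-1/2}$. Like the original, the argument gives no rate of convergence.

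## A The Tail of a Folded Normal Distribution

Let $Y\sim N(m,1)$. Define $b=b_d$ and $c_d$ by (3.2) with $Z=|Y|$, and put $X=b(|Y|-b)$. Let $h_d$ be $d$ times the density of $X$, and let $H_d(t)=d\,\mathbb P(X>t)$. For use in Appendix C we allow $m$ to depend on $d$, provided it stays bounded.

**Lemma A.1.** *As $d\to\infty$, we have $h_d(x)\to e^{-x}$ locally uniformly on $\mathbb R$, $H_d(t)\to e^{-t}$ for every $t\in\mathbb R$, and $bc_d\to1$.*

*Proof.* Since $\mathbb P(Y>b)\le1/d$, we have $b\to\infty$. The density of $|Y|$ is
$$f(z)=\phi(z-m)+\phi(z+m)=2e^{-m^2/2}\phi(z)\cosh(mz),\qquad z>0.$$
Put $g_d(x)=0$ for $x\le-b^2$, and otherwise

$$g_d(x)=\frac{f(b+x/b)}{f(b)}=\exp\Big(-x-\frac{x^2}{2b^2}\Big)\frac{\cosh(mb+mx/b)}{\cosh(mb)} .$$

Because $|(\log\cosh)'|\le1$, the last fraction lies between $e^{-|mx|/b}$ and $e^{|mx|/b}$. Hence $g_d(x)\to e^{-x}$ locally uniformly, and $g_d(x)\le e^{-x+|x|/2}$ once $b\ge2|m|$.

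The function $h_d$ is proportional to $g_d$, and $\int_0^\infty h_d=d\,\mathbb P(|Y|>b)=1$. Thus $h_d=g_d/\int_0^\infty g_d$. By dominated convergence the denominator tends to one, and

$$H_d(t)=\int_t^\infty h_d(x)\,dx\to e^{-t},\qquad bc_d=d\,\mathbb EX_+=\int_0^\infty xh_d(x)\,dx\to1.\qquad\square$$

## B Proof of the Poisson Limit

*Proof of Theorem 3.3.* Let $Y_i=\hat\mu_i-r$. Dividing all $Y_i$ and $c$ by the same positive number divides $\pi^*$, $b_d$ and $c_d$ by that number. We may therefore assume $Y_i\sim N(m,1)$. With the notation of Appendix A, put

$$X_i=b(|Y_i|-b),\qquad \lambda=\alpha\eta^2,\qquad\lambda_d=\eta^2bc .$$

By Lemma A.1, $\lambda_d=\lambda bc_d\to\lambda$. Fix $k\ge1$ and let $d>k$.

*Step 1: an event on which $k$ given stocks are held.* For $J\subset\{1,\dots,d\}$ with $k$ elements, define $\tau$ by $\sum_{i\in J}(X_i-\tau)=\lambda_d$, and let

$$A_J=\{X_i>\tau\text{ for }i\in J,\quad X_i\le\tau\text{ for }i\notin J\}.$$

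Put $\theta=b+\tau/b$, so that $|Y_i|-\theta=(X_i-\tau)/b$. On $A_J$ we have $|Y_i|>\theta$ exactly for $i\in J$. In particular $\theta\ge0$, as $k<d$. The vector

$$\pi_i=\eta^{-2}\operatorname{sgn}(Y_i)\,(|Y_i|-\theta)_+ \tag{B.1}$$

then has support $J$ and norm $\|\pi\|_1=\lambda_d/(\eta^2b)=c$. Moreover, $v_i=Y_i-\eta^2\pi_i$ equals $\theta\operatorname{sgn}(Y_i)$ for $i\in J$ and $Y_i$ for $i\notin J$. Lemma 3.1 gives $\pi=\pi^*$. So on $A_J$ the support of $\pi^*$ is $J$. The events $A_J$ are therefore disjoint and contained in $\{N_d=k\}$.

*Step 2: its probability.* By symmetry take $J=\{1,\dots,k\}$. Given $X_1,\dots,X_k$, the remaining variables are all at most $\tau$ with probability $(1-H_d(\tau)/d)^{d-k}$. In the integral over the values $x_1,\dots,x_k$, substitute

$$x_i=t+\lambda_dw_i\quad(i=1,\dots,k),\qquad\text{where }w_k=1-w_1-\dots-w_{k-1}.$$

Then $t$ is the value of $\tau$. The affine map $(t,w_1,\dots,w_{k-1})\mapsto x$ has absolute Jacobian $k\lambda_d^{k-1}$, as one sees by adding the first $k-1$ rows of its matrix to the last. The conditions $x_i>t$ say that $(w_1,\dots,w_{k-1})$ lies in the simplex $\Delta=\{w_1,\dots,w_k>0\}$, of volume $1/(k-1)!$. (For $k=1$, $\Delta$ is a point of mass one.) Hence

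$$\mathbb P(N_d=k)\ge\binom dk\mathbb P(A_J)=\binom dk\frac{k\lambda_d^{k-1}}{d^k}\int_{\mathbb R}\int_\Delta\Big(1-\frac{H_d(t)}d\Big)^{d-k}\prod_{i=1}^kh_d(t+\lambda_dw_i)\,dw\,dt. \tag{B.2}$$

*Step 3: the limit.* The factor in front of the integral tends to $\lambda^{k-1}/(k-1)!$. The integrand is nonnegative. By Lemma A.1 and $\sum_iw_i=1$, it converges pointwise to $\exp(-e^{-t})\,e^{-kt}e^{-\lambda}$, which does not depend on $w$. The substitution $u=e^{-t}$ gives $\int_{\mathbb R}\exp(-e^{-t})e^{-kt}\,dt=(k-1)!$, which cancels the volume of $\Delta$. By Fatou's lemma,

$$\liminf_{d\to\infty}\mathbb P(N_d=k)\ge e^{-\lambda}\frac{\lambda^{k-1}}{(k-1)!}=:p_k .$$

This holds for every $k\ge1$, and $\sum_{k\ge1}p_k=1$. By Fatou's lemma for sums,

$$\limsup_{d\to\infty}\mathbb P(N_d=k)\le1-\sum_{j\ge1,\ j\ne k}p_j=p_k .$$

Thus $\mathbb P(N_d=k)\to p_k=\mathbb P(K+1=k)$ for every $k\ge1$. $\square$

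## C Proof for Correlated Stocks

*Proof of Theorem 3.4.* Put $\gamma=\eta^2(1-\rho)$, $s=\sqrt{\gamma/t_{est}}$ and $\lambda=\alpha\gamma/s=\alpha\eta\sqrt{(1-\rho)t_{est}}$. We can realise $y=\hat\mu-r\mathbf 1$ as $y_i=M+s\varepsilon_i$, where $M\sim N(\xi-r,\eta^2\rho/t_{est})$ and $\varepsilon_1,\varepsilon_2,\ldots\sim N(0,1)$ are independent. Almost surely $M\ne0$. By bounded convergence it suffices to prove both claims conditionally on each nonzero value of $M$.

Replacing $y$ by $-y$ replaces $\pi^*$ by $-\pi^*$. After also dividing $y$ and $c$ by $s$, we may therefore assume that the $y_i$ are i.i.d. $N(m,1)$ with $m>0$, and that $c=(\alpha/s)(2\log d)^{-1/2}$.

Let $Y_i=y_i-\eta^2\rho c$. These variables are i.i.d. $N(m_d,1)$ with $m_d\to m$, so Lemma A.1 applies to them. From $h_d(0)=d\,f(b)/b\to1$ and $\log f(b)=-b^2/2+O(b)$ we get $b\sim\sqrt{2\log d}$. Hence

$$\lambda_d:=\gamma bc\to\lambda .$$

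With these $Y_i$ and $\lambda_d$, define $A_J$, $\theta$ and $\pi$ as in Step 1 of Appendix B, replacing $\eta^2$ by $\gamma$ in (B.1). Let

$$A_J^+=A_J\cap\{Y_i>0\text{ for all }i\in J\}.$$

On $A_J^+$ we have $\pi\ge0$ and $\mathbf 1^\top\pi=c$, so

$$y-\Sigma\pi=y-\eta^2\rho c\,\mathbf 1-\gamma\pi=Y-\gamma\pi .$$

As in Step 1, Lemma 3.1 gives $\pi^*=\pi$. Thus the events $A_J^+$ are disjoint and contained in $\{N_d=k,\ \pi^*\ge0\}$.

Given $|Y_i|=z$, the variable $Y_i$ is positive with probability $(1+e^{-2m_dz})^{-1}$. So $\binom dk\mathbb P(A_J^+)$ equals the right-hand side of (B.2) with $H_d$ unchanged and $h_d(x)$ replaced by

$$\frac{h_d(x)}{1+e^{-2m_d(b+x/b)}} .$$

Since $m_d\to m>0$ and $b\to\infty$, this function also tends to $e^{-x}$ locally uniformly. Step 3 now gives

$$\liminf_{d\to\infty}\mathbb P(N_d=k,\ \pi^*\ge0)\ge p_k\qquad(k\ge1).$$

As the $p_k$ sum to one, it follows that $\mathbb P(N_d=k)\to p_k$ and $\mathbb P(\pi^*\ge0)\to1$. $\square$

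## D Proof for the Explicit Strategy

*Proof of Proposition 3.2.* Multiplying out gives $\Sigma\pi^\dagger=y$. So $\pi^\dagger$ is the unconstrained maximiser, which proves the first claim. Assume now that $\|\pi^\dagger\|_1>c$, and write $a^\pm=\delta\pm\theta$.

Suppose a pair has the stated properties. Then $\Sigma\pi=\gamma\pi+\delta\mathbf 1$, so $(y-\Sigma\pi)_i$ is the point of $[-\theta,\theta]$ nearest to $y_i-\delta$. Lemma 3.1 gives $\pi=\pi^*$. Since $\pi\ne0$, we also obtain

$$\delta=\eta^2\rho\,\mathbf 1^\top\pi^*,\qquad\theta=\|y-\Sigma\pi^*\|_\infty, \tag{D.1}$$

which proves uniqueness.

For existence, define $\delta$ and $\theta$ by (D.1), and let $v=y-\Sigma\pi^*$. Then $\theta>0$, because $\pi^*\ne\pi^\dagger$. Differentiating $U$ along the segment from $\pi^*$ to any feasible $q$ gives $v^\top q\le v^\top\pi^*$. Maximising over $q$ yields

$$\theta c\le v^\top\pi^*\le\theta\|\pi^*\|_1\le\theta c .$$

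Hence $\|\pi^*\|_1=c$, and $v_i=\theta\operatorname{sgn}(\pi_i^*)$ whenever $\pi_i^*\ne0$. Now use $y_i-\delta=\gamma\pi_i^*+v_i$ and $|v_i|\le\theta$. In each of the cases $\pi_i^*>0$, $\pi_i^*<0$ and $\pi_i^*=0$, this gives (3.1). $\square$
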